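# Exact conditions for small-signal synchronization and phase-balancing of droop-controlled converters in lossy unbalanced networks at zero power flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three-phase and single-phase grid-forming converters connected through series resistive-inductive lines and standard transformers. The converters are modeled as voltage sources with first-order droop control, and the system is linearized at zero power flow. For lossless quasi-steady-state networks with identical normalized gains, Nudehi and Groß stated sufficient conditions for synchronization and phase-balancing. We give a topological condition that is necessary and sufficient on a larger class of well-posed networks, with arbitrary losses, mutual coupling, and heterogeneous gains. It also shows that one of their three conditions is not sufficient as stated. We then prove that the same condition decides stability of the unaveraged, time-periodic model with branch dynamics and instantaneous power measurements, provided every loop has resistance and the loop resistance and reactance matrices satisfy explicit lower bounds. As a bound that is uniform in the inductances and filter time constants at fixed normalized gains, the resistance bound is sharp for single-phase converters and within a factor $17/16$ of sharp in general. We also determine the least number of communication links that makes the topological condition hold.

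## I. Introduction

A growing share of generation is connected to distribution feeders through power converters, many of them single-phase. If these converters are to form the grid, they must agree on a frequency and settle at the angles of a balanced three-phase system. Whether they do so depends on the transformers between them and on the phases to which they are connected.

Nudehi and Groß [1] developed a framework for this question. Their main result [1, Thm. 2] concerns the linearization at zero power flow of a lossless quasi-steady-state network with one common normalized droop gain. Every bus without converters must have a suitably oriented path to a bus with converters on all three phases. The theorem asserts stability if there is a standard three-phase converter, or a bus with phase-balancing feedback, or a path between two converter buses that contains grounded-wye/delta transformers, all equally oriented. Line resistance, branch dynamics, and feedback between converters at different buses are left open in [1].

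Self-balancing of three single-phase sources that supply a load is analyzed in [2], [3], and the feedback of [1] is applied to unbalanced faults in [4]. Sufficient conditions for lossy unbalanced microgrids are given in [5], where every converter imposes a balanced voltage and the line dynamics are expanded to first order. For balanced networks, there are exact criteria for lossless static networks [6] and for dynamic lines with uniform $R/X$ and droop ratios [7], as well as decentralized sufficient conditions [8], [9]. These works cover loaded operating points or device models that we do not consider, but their balanced models cannot describe relative motion of the phases. Time-periodic models can describe it, and are typically evaluated numerically for given parameters [10], [11]. To the best of our knowledge, neither an exact topological condition for the setting of [1] nor a sharp gain bound for its time-periodic counterpart is available.

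Our main result provides both. First, we count the neutral modes in closed form and show that their number decides quasi-steady-state stability at zero power flow, for any losses and positive gains. This recovers the first two conditions of [1], corrects the third, and gives the least number of communication links needed. Second, under explicit lower bounds on the loop resistance and reactance, we prove the same equivalence without averaging and without truncating harmonics. Third, we show that the resistance bound cannot be improved for single-phase converters if it is to hold for all large inductances and filter time constants at fixed normalized gains.

Several ingredients are classical. We use symmetrical components and the harmonic state-space expansion [12]. Propagating discs through a three-term recursion is a device from the theory of continued fractions [13]. The role of three distinct directions below parallels the "conic at infinity" condition of rigidity theory [14]. That resistance limits the power-frequency gain of a single balanced converter is also well known [15].

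Section II states the problem, and Sections III and IV introduce the network and converter models. Section V contains the results and proofs, Section VI gives examples, and Section VII concludes.

### Mathematical notation

We write $j=\sqrt{-1}$. The conjugate, transpose, and conjugate transpose of $X$ are $\bar X$, $X^{\mathsf T}$, and $X^*$. Real and imaginary parts are taken entrywise. The vector of ones is $\mathbf 1$, the entrywise product is $\odot$, and $(x,y)$ stacks two column vectors. The symbols $\succeq$ and $\succ$ refer to the semidefinite order.

## II. Motivation and problem setup

### A. Modeling of unbalanced systems

A delta winding or ungrounded wye winding does not transmit zero-sequence voltage. A connected network may therefore admit unbalanced converter angles that drive no current, and droop control cannot detect them. In addition, the power of a single phase pulsates, so no rotating frame makes the electromagnetic dynamics time-invariant in general. We therefore treat both a quasi-steady-state model, which generalizes that of [1], and an unaveraged model.

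### B. Control objectives

After a small disturbance, all voltage magnitudes should return to their nominal values. All angles should return to the balanced configuration up to a common shift. As in [1], we neglect inner control loops, shunt capacitances, and magnetizing branches, and the active power is not filtered.

## III. Power network model

### A. Power network topology

The network has three-phase buses, with per-unit voltages to ground $U_i\in\mathbb R^3$, and possibly single-phase buses. Let

$$
\Gamma=\frac1{\sqrt3}\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix},\qquad \beta=(1,e^{-j2\pi/3},e^{j2\pi/3}),
$$

and let $\Pi\in\mathbb R^{2\times3}$ have orthonormal rows with $\Pi\mathbf 1=0$. Table I lists the voltage across the series impedance of a branch $(i,k)$, where Yg denotes a grounded wye.

**Table I. Standard network branches**

| Type | Branch voltage | $\varphi_i-\varphi_k$ |
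|---|---|---|
| Three-phase line, YgYg | $U_i-U_k$ | $0$ |
| YgΔ | $U_i-\Gamma U_k$ | $\pi/6$ |
| YgY, YY, ΔΔ | $\Pi(U_i-U_k)$ | $0$ |
| YΔ | $\Pi(U_i-\Gamma U_k)$ | $\pi/6$ |
| Single-phase | difference of two conductor voltages | – |

These are the models of [16] used in [1]. (The matrix $\mathsf Y_2$ is printed in [1] with a factor $1/3$. We use the standard factor $1/\sqrt3$, which the nominal point of [1] requires.)

There are $N$ converters. A single-phase converter has one *port*, placed either between a conductor and ground or between two phases of a three-phase bus. In the latter case, the port voltage is the voltage difference divided by $\sqrt3$. A three-phase converter has one phase-to-ground port on each phase of a bus.

**Assumption 1 (Well-posed network).**

1. The three-phase buses and branches form a nonempty connected graph. Each set of conductors that is a connected component under single-phase branches contains exactly one conductor of a three-phase bus.
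2. There are angles $\varphi_i$ whose differences agree with Table I modulo $2\pi$.
3. If all branch and port voltages vanish, then $\Pi U_i=0$ at every three-phase bus.

The last item says that the converters determine the phase-to-phase voltages. By Lemma 1 below, it holds if some bus has phase-to-ground ports on all three phases. The networks of [1] thus satisfy Assumption 1.

The *nominal* phasors are $U_i=e^{j\varphi_i}\beta$. Each single-phase bus inherits the phase and voltage of the conductor to which it is attached. The nominal voltage of port $n$ has modulus one and is denoted by $e^{j\psi_n}$.

**Definition 1 (Zones and anchored ports).** A *zone* is a connected component of the network after deleting all three-phase transformers other than YgYg. It is *grounded* if it contains the Yg terminal of a YgΔ transformer, and *floating* otherwise. A port is *anchored* if it is phase-to-phase or lies in a grounded zone. We define

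$$\Psi=\{\psi_n \bmod \pi:\ n\text{ is anchored}\}.$$

A phase of a floating zone is *occupied* if it carries a phase-to-ground port. The number of floating zones with exactly $k$ occupied phases is $f_k$.

### B. Branch dynamics

Let $B_b^{\mathsf T}U$ and $B_c^{\mathsf T}U$ collect the branch and port voltages, and put $B=[B_b\ \ {-B_c}]$. Let $I$ collect the branch and port currents, and let $e$ collect the internal converter voltages. Kirchhoff's laws read

$$
BI=0,\qquad \mathbf L\dot I+\mathbf RI=B^{\mathsf T}U+(0,e). \tag{1}
$$

The real symmetric matrices $\mathbf L,\mathbf R\succeq0$ contain the branch impedances and any series impedances of the ports. Mutual coupling and unequal phases are allowed.

Let the columns of $W$ be a real basis of $\ker B$, write $I=Wy$, and let $A$ consist of the port rows of $W$. Multiplying (1) by $W^{\mathsf T}$ eliminates $U$ and gives the equivalent loop equations

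$$
L\dot y+Ry=A^{\mathsf T}e,\qquad L=W^{\mathsf T}\mathbf LW,\quad R=W^{\mathsf T}\mathbf RW. \tag{2}
$$

**Assumption 2 (Inductive loops).** $L\succ0$.

At the nominal frequency $\omega$, the admittance seen by the converters is $A(R+j\omega L)^{-1}A^{\mathsf T}$. It agrees with the Kron-reduced admittance whenever the latter exists.

### C. Voltages that drive no current

Since $\ker W^{\mathsf T}=\operatorname{range}B^{\mathsf T}$, we have $A^{\mathsf T}e=0$ if and only if $e=B_c^{\mathsf T}U$ for some $U$ with $B_b^{\mathsf T}U=0$.

**Lemma 1 (Current-free voltages).** Under Assumptions 1.1 and 1.2, a complex vector $U$ satisfies $B_b^{\mathsf T}U=0$ if and only if every single-phase bus has the voltage of its attachment conductor and

$$
U_i=\alpha_+e^{j\varphi_i}\beta+\alpha_-e^{-j\varphi_i}\bar\beta+o_Z\mathbf 1 \tag{3}
$$

at every three-phase bus $i$. Here $\alpha_\pm\in\mathbb C$ are common to all buses, $o_Z\in\mathbb C$ depends only on the zone $Z$ of $i$, and $o_Z=0$ in grounded zones.

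*Proof.* Expand each $U_i$ as in (3), with coefficients that depend on $i$. We have $\Gamma\beta=e^{j\pi/6}\beta$, $\Gamma\bar\beta=e^{-j\pi/6}\bar\beta$, $\Gamma\mathbf 1=0$, and $\ker\Pi=\operatorname{span}(\mathbf 1)$. Hence every three-phase branch requires equal coefficients $\alpha_\pm$ at its ends. In addition, lines and YgYg transformers require $o_i=o_k$, a YgΔ transformer requires $o_i=0$, and the other transformers impose nothing further. Single-phase branches require equal voltages at their ends. ∎

Port voltages are real-coefficient linear functions of $U$. For the voltages (3), the voltage of port $n$ divided by its nominal value is therefore

$$
z_n=\alpha_++\alpha_-e^{-2j\psi_n}+o_Ze^{-j\psi_n}, \tag{4}
$$

where the last term is absent if $n$ is anchored.

## IV. Grid-forming power converter control

### A. Single-phase and three-phase converter control

Converter $c$ has an angle deviation $\theta_c$ and a magnitude deviation $v_c$. At each of its ports $n$, it generates

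$$
e_n=\sqrt2\,(1+v_c)\cos(\omega t+\psi_n+\theta_c). \tag{5}
$$

The droop control is

$$
\begin{aligned}
\dot\theta_c&=m_{p,c}\big(P_c^\star-P_c-(\Lambda\theta)_c\big),\\
\tau_c\dot v_c&=-v_c+m_{q,c}\big(Q_c^\star-Q_c-(\Lambda v)_c\big),
\end{aligned}\tag{6}
$$

with arbitrary $m_{p,c},m_{q,c},\tau_c>0$. The matrix $\Lambda$ is the Laplacian of a possibly empty, undirected graph of delay-free communication *links* with positive weights.

A *balancing triple* consists of three pairwise linked single-phase converters connected from the three phases of one bus to ground. The links are *local* if each belongs to a balancing triple. This includes the case of no links. The control of [1] has local links and $m_{p,c}=m_{q,c}/\tau_c=m_d$ for all $c$.

### B. Control gains and power measurements

We collect the normalized gains in $M_p=\operatorname{diag}(m_{p,c})$ and $M_v=\operatorname{diag}(m_{q,c}/\tau_c)$, and put

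$$
M=\operatorname{diag}(M_p,M_v),\qquad K=\operatorname{diag}\big(\Lambda,\ \Lambda+\operatorname{diag}(1/m_{q,c})\big)\succeq0 .
$$

Let $D_{nc}=e^{j\psi_n}$ if port $n$ belongs to converter $c$, and $D_{nc}=0$ otherwise. Define $H=A^{\mathsf T}D$ and $u_c=(1+v_c)e^{j\theta_c}$. The nominal voltages drive no current, so $H\mathbf 1=0$.

The *quasi-steady-state model* uses $P+jQ=u\odot H^{\mathsf T}\bar Y$, where $(R+j\omega L)Y=Hu$. The *unaveraged model* uses (2), (5), and

$$
P+jQ=\sqrt2\,e^{j\omega t}\,u\odot H^{\mathsf T}y. \tag{7}
$$

In (7), $P_c$ is the sum of $e_nI_n$ over the ports of $c$. The signal $Q_c$ is the same sum with the cosine in (5) replaced by a sine. Both are available to the converter.

## V. Stability conditions

We first derive the linearized dynamics. We then count their neutral modes, exclude all other non-decaying modes, and combine these results.

### A. Overall system dynamics

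Set $P^\star=Q^\star=0$ and $x=(\theta,v)$, and linearize at the nominal solution. The quasi-steady-state model becomes

$$
M^{-1}\dot x+Kx=-(P,Q),\quad Q+jP=jH^*Y,\quad (R+j\omega L)Y=H(v+j\theta). \tag{8}
$$

With $C=[\,jH\ \ H\,]/\sqrt2$ and the real matrix $E(t)=e^{j\omega t}C+e^{-j\omega t}\bar C$, the unaveraged model becomes

$$
L\dot y+Ry=E(t)x,\qquad M^{-1}\dot x+Kx=\omega^{-1}\dot E(t)^{\mathsf T}y. \tag{9}
$$

We call (8) or (9) *stable* if every solution converges exponentially to a point with $\theta\in\operatorname{span}(\mathbf 1)$, $v=0$, and, for (9), $y=0$. Every $\theta$ in

$$
\mathcal K=\{\theta\in\mathbb R^N:\ H\theta=0,\ \Lambda\theta=0\} \tag{10}
$$

gives a constant solution of both models. The space $\mathcal K$ contains $\mathbf 1$ and does not depend on impedances, gains, or the values of the link weights.

Finally, we define the *droop resistance*

$$
R_{\rm dr}=\omega^{-1}\operatorname{Re}\big(H(M_p+M_v)H^*\big)=\omega^{-1}\big(CMC^*+\bar CMC^{\mathsf T}\big) \tag{11}
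$$

and the condition

$$
R\succ0,\qquad R\succeq\gamma R_{\rm dr},\qquad \omega L\succeq R_{\rm dr}. \tag{12}
$$

Here $\gamma=1$ if all converters are single-phase, and $\gamma=17/16$ otherwise. In the single-phase case, $D$ is diagonal and unitary, so $CMC^*=\frac12A^{\mathsf T}(M_p+M_v)A$ is real.

### B. Preliminary results

Let $\rho=3$ if there is a three-phase converter or a balancing triple. Otherwise, let $\rho$ be the rank of the vectors $(1,\cos2\psi,\sin2\psi)$, $\psi\in\Psi$, together with $(1,0,0)$ if $f_3\ge1$.

**Theorem 1 (Number of neutral modes).** If Assumption 1 holds and all links are local, then

$$\dim\mathcal K=1+(3-\rho)+f_1 .$$

*Proof.* By Lemma 1, $H\theta=0$ if and only if there are coefficients in (4) with $z_n=\theta_c$ for every port $n$ of every converter $c$. Only $\alpha_\pm$ and the coefficients $o_Z$ of floating zones with an occupied phase enter (4). They are determined by $\theta$: if all $z_n$ vanish, Assumption 1.3 gives $\alpha_\pm=0$, and then each such $o_Z$ is zero.

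We thus count the coefficients for which all $z_n$ are real and agree within each three-phase converter and balancing triple. Put $\xi=(\operatorname{Im}\alpha_+,\operatorname{Im}\alpha_-,-\operatorname{Re}\alpha_-)$. Then

$$
\operatorname{Im}z_n=\xi_1+\xi_2\cos2\psi_n+\xi_3\sin2\psi_n+\operatorname{Im}(o_Ze^{-j\psi_n}),
$$

and $\operatorname{Re}\alpha_+$ is free. An anchored port requires $\xi$ to be orthogonal to $(1,\cos2\psi_n,\sin2\psi_n)$.

In a floating zone, the nominal angles of the three phases differ by $2\pi/3$. The map from $o_Z$ to the three values $\operatorname{Im}(o_Ze^{-j\psi_n})$ is therefore a real-linear bijection from $\mathbb C$ onto $\mathbf 1^\perp\subset\mathbb R^3$. Fix $\xi$.

- With one occupied phase, the solutions $o_Z$ form a real line.
- With two occupied phases, there is exactly one solution.
- With three occupied phases, the terms in $\xi_2$ and $\xi_3$ sum to zero over the phases. A solution exists if and only if $\xi_1=0$, and it is then unique.

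This proves the formula when there is no three-phase converter or balancing triple.

If there is one, consider its three ports. The vectors $\mathbf 1$, $(e^{-j\psi_n})_n$, and $(e^{-2j\psi_n})_n$ are orthogonal, so equal real values $z_n$ force $\xi=0$. Conversely, if $\xi=0$ and all $z_n$ are real, then $o_Z=0$ in every floating zone with three occupied phases. The required equalities then hold automatically. Hence $\dim\mathcal K=1+f_1$. ∎

Next, we analyze (9). Rescaling time replaces $(L,M)$ by $(\omega L,M/\omega)$ and preserves $R_{\rm dr}$ and (12). We may therefore take $\omega=1$ in all proofs concerning (9).

Because $E(t+\pi)=-E(t)$, the transformation $(x(t),y(t))\mapsto(x(t+\pi),-y(t+\pi))$ maps solutions to solutions. Let $\Phi$ be the real invertible matrix by which it acts on initial values. The monodromy matrix of (9) is $\Phi^2$.

Consider an eigenvalue $e^{\pi(\sigma+j\nu)}$ of $\Phi$ with $\sigma\ge0$. After complex conjugation if necessary, we may take $0\le\nu\le1$. With $\nu_k=\nu+2k$, an eigenvector generates a solution

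$$
x=\sum_{k\in\mathbb Z}x_ke^{(\sigma+j\nu_k)t},\qquad y=\sum_{k\in\mathbb Z}y_ke^{(\sigma+j(\nu_k+1))t}.
$$

We call it a *non-decaying mode*. Its coefficients are Fourier coefficients of smooth periodic functions, so they tend to zero and the series can be differentiated termwise. Substitution into (9) gives

$$
\begin{aligned}
\big(R+(\sigma+j(\nu_k+1))L\big)y_k&=Cx_k+\bar Cx_{k+1},\\
\big((\sigma+j\nu_k)M^{-1}+K\big)x_k&=jC^{\mathsf T}y_{k-1}-jC^*y_k .
\end{aligned}\tag{13}
$$

Define the complex numbers $a_k=y_k^*Cx_k$ and $b_k=y_{k-1}^*\bar Cx_k$, and the nonnegative numbers

$$
\begin{aligned}
r_k&=y_k^*(R+\sigma L)y_k,&\ell_k&=y_k^*Ly_k,\\
\kappa_k&=x_k^*(K+\sigma M^{-1})x_k,&\mu_k&=x_k^*M^{-1}x_k,\\
g_k&=y_k^*CMC^*y_k,&h_k&=y_k^*\bar CMC^{\mathsf T}y_k .
\end{aligned}
$$

Multiply the first equation of (13) by $y_k^*$. Multiply the second by $x_k^*$, conjugate, and multiply by $j$. This yields

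$$
a_k+b_{k+1}=r_k+j(\nu_k+1)\ell_k,\qquad b_k-a_k=\nu_k\mu_k+j\kappa_k. \tag{14}
$$

The Cauchy–Schwarz inequality and (12) give

$$
|a_k|^2\le g_k\mu_k,\quad |b_{k+1}|^2\le h_k\mu_{k+1},\quad r_k\ge\gamma(g_k+h_k),\quad \ell_k\ge g_k+h_k. \tag{15}
$$

We also use an elementary property of the disc with diameter $[0,\lambda]$, $\lambda\ge0$. If $|z|^2\le\lambda\operatorname{Re}z$, then

$$
0\le\operatorname{Re}z\le\lambda,\qquad |\operatorname{Im}z|\le\lambda/2,\qquad (\operatorname{Im}z)^2\le\lambda(\lambda-\operatorname{Re}z). \tag{16}
$$

**Lemma 2 (Bounds on all harmonics).** Under Assumptions 1 and 2 and (12), every non-decaying mode satisfies

$$
\nu_k|b_k|^2\le h_{k-1}\operatorname{Re}b_k,\qquad \operatorname{Im}b_k\ge\kappa_k+\tfrac34\ell_k\qquad(k\ge0), \tag{17}
$$

$$
|\nu_k|\,|a_k|^2\le g_k\operatorname{Re}a_k,\qquad \operatorname{Im}a_k\le-\tfrac34\ell_{k-1}\qquad(k\le-1). \tag{18}
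$$

*Proof.* Suppose that $\operatorname{Re}a_k<0$ for some $k\ge0$. By (14) and (15), $\operatorname{Re}b_{k+1}>r_k\ge h_k$. Together with $|b_{k+1}|^2\le h_k\mu_{k+1}$, this gives $\mu_{k+1}\ge\operatorname{Re}b_{k+1}$. Since $\nu_{k+1}\ge2$,

$$
\operatorname{Re}a_{k+1}=\operatorname{Re}b_{k+1}-\nu_{k+1}\mu_{k+1}\le-\operatorname{Re}b_{k+1}\le\operatorname{Re}a_k .
$$

Iterating contradicts $a_k\to0$. Thus $\operatorname{Re}a_k\ge0$ and $\operatorname{Re}b_k\ge\nu_k\mu_k$ for all $k\ge0$. With (15), this proves the first part of (17). Applying that part at $k+1$ and using (16) gives $|\operatorname{Im}b_{k+1}|\le h_k/4\le\ell_k/4$. Hence

$$
\operatorname{Im}b_k=\kappa_k+(\nu_k+1)\ell_k-\operatorname{Im}b_{k+1}\ge\kappa_k+\tfrac34\ell_k .
$$

Now let $k\le-1$, so that $\nu_k\le-1$ and $\nu_{k-1}\le-3$. If $\operatorname{Re}b_k<0$, then $\operatorname{Re}a_{k-1}>r_{k-1}\ge g_{k-1}$ and $\mu_{k-1}\ge\operatorname{Re}a_{k-1}$. It follows that $\operatorname{Re}b_{k-1}\le-\operatorname{Re}a_{k-1}\le\operatorname{Re}b_k$, and iterating contradicts $b_k\to0$. Thus $\operatorname{Re}a_k\ge|\nu_k|\mu_k$, which gives the first part of (18). Applying it at $k-1$ gives $|\operatorname{Im}a_{k-1}|\le\ell_{k-1}/4$. The second part follows from

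$$\operatorname{Im}a_k=(\nu_{k-1}+1)\ell_{k-1}-\operatorname{Im}a_{k-1}-\kappa_k .$$

∎

Lemma 2 reduces the infinite recursion to one equation for $y_{-1}$, the current harmonic closest to dc.

**Lemma 3 (Non-decaying modes are neutral).** Under Assumptions 1 and 2 and (12), every non-decaying mode is constant, with $y=0$, $v=0$, and $\operatorname{Re}\theta,\operatorname{Im}\theta\in\mathcal K$.

*Proof.* We first show that $y_{-1}=0$. Suppose otherwise. Drop the index $-1$ from $a,r,\ell,g,h$, and put $b=b_0$, $q=g+h$, and $\eta=1-\nu\in[0,1]$. Then $r,\ell>0$, $r\ge\gamma q$, and $\ell\ge q$. If all converters are single-phase, then $g=h$. By (14) and Lemma 2,

$$
a+b=r-j\eta\ell,\quad (1+\eta)|a|^2\le g\operatorname{Re}a,\quad (1-\eta)|b|^2\le h\operatorname{Re}b,\quad \operatorname{Im}b\ge0 .
$$

*Case $\eta>0$.* Here $\operatorname{Im}a\le-\eta\ell<0$, so $g>0$. By (16), $\eta q\le\eta\ell\le g/2$, and therefore $\eta\le g/(2q)\le1/2$. Using (16) again,

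$$
\operatorname{Re}a\le\frac g{1+\eta}-\frac{(1+\eta)\eta^2q^2}{g},\qquad \operatorname{Re}b\le\frac h{1-\eta}.
$$

With $\chi=q+\eta(h-g)$, the sum of these inequalities is

$$
r\le\chi+\eta^2\left[\frac{\chi}{1-\eta^2}-\frac{(1+\eta)q^2}{g}\right]. \tag{19}
$$

If $h\le g$, then $\chi\le q\le q^2/g$. Moreover, $(1+\eta)(1-\eta^2)>1$ for $0<\eta\le1/2$. The bracket in (19) is negative, so $r<q$, a contradiction.

If $h>g$, then $\gamma=17/16$ and

$$\chi\le q+\frac{g(q-2g)}{2q}\le\frac{17}{16}q .$$

The bracket is again negative, because $\chi/(1-\eta^2)\le17q/12<2q<q^2/g$. Thus $r<\gamma q$, a contradiction.

*Case $\eta=0$.* Here $\operatorname{Re}a\le g$ and $\operatorname{Re}b\le h$, so $0<r\le q$. Since $r\ge\gamma q$, we must have $\gamma=1$, $g=h>0$, and $\operatorname{Re}b=h$. By (16), $\operatorname{Im}b=0$. Then (17) gives $\kappa_0=0$ and $y_0=0$. Hence $Kx_0=0$, and the $v$-component of $x_0$ vanishes. The $v$-rows of the second equation of (13) at $k=0$ now give $H^{\mathsf T}y_{-1}=0$. Thus $C^{\mathsf T}y_{-1}=0$ and $h=0$, a contradiction.

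We conclude that $y_{-1}=0$. For $k\ge0$, $y_{k-1}=0$ implies $b_k=0$, and then $y_k=0$ by (17). For $k\le-1$, $y_k=0$ implies $a_k=0$, and then $y_{k-1}=0$ by (18). Hence $y\equiv0$.

Equation (14) now gives $\nu_k\mu_k=\kappa_k=0$ for all $k$, so $x_k=0$ for $k\ne0$. The mode is nonzero, so $x_0\neq0$, which forces $\nu=\sigma=0$ and $Kx_0=0$. Finally, (13) at $k=0$ and $k=-1$ gives $Cx_0=\bar Cx_0=0$. Thus $v=0$ and $\Lambda\theta=H\theta=\bar H\theta=0$, which proves the claim. ∎

### C. Main result

**Theorem 2 (Exact stability conditions at zero power flow).** Let Assumptions 1 and 2 hold.

1. For any losses and any positive gains and time constants, the quasi-steady-state model (8) is stable if and only if $\mathcal K=\operatorname{span}(\mathbf 1)$.
2. If (12) holds, the unaveraged model (9) is stable if and only if $\mathcal K=\operatorname{span}(\mathbf 1)$.
3. If all links are local, then $\mathcal K=\operatorname{span}(\mathbf 1)$ if and only if $f_1=0$ and one of the following holds:
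   - (a) there is a three-phase converter or a balancing triple;
   - (b) $|\Psi|\ge3$;
   - (c) $\Psi$ consists of two non-perpendicular directions, and $f_3\ge1$.
4. Suppose that $R\not\succeq R_{\rm dr}$. For every sufficiently small $\varepsilon>0$, there is $\delta_0>0$ such that (9), with $(L,K)$ replaced by $(L/\varepsilon,\delta K)$, has an exponentially growing solution for all $0<\delta<\delta_0$.

The replacement $K\to\delta K$ divides all $m_{q,c}$ and $\tau_c$ by $\delta$ and multiplies the link weights by $\delta$. It leaves $M$, $R_{\rm dr}$, and $\mathcal K$ unchanged.

*Proof.* In items 1 and 2, necessity holds because every element of $\mathcal K$ gives a constant solution.

*Item 1.* By (8),

$$
\theta^{\mathsf T}P+v^{\mathsf T}Q=\operatorname{Re}\big((v+j\theta)^*(Q+jP)\big)=\operatorname{Re}\big(jY^*(R-j\omega L)Y\big)=\omega Y^*LY .
$$

The resistance cancels, and

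$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}\,x^{\mathsf T}M^{-1}x=-x^{\mathsf T}Kx-\omega Y^*LY .$$

The right-hand side is a negative semidefinite quadratic form in $x$ whose kernel is $\mathcal K\times\{0\}$. For $\theta'\in\mathcal K$, the quantity $\theta'^{\mathsf T}M_p^{-1}\theta$ is conserved, because $\Lambda\theta'=0$ and $\theta'^{\mathsf T}P=\operatorname{Re}((H\theta')^*Y)=0$. Hence the $M^{-1}$-orthogonal complement of $\mathcal K\times\{0\}$ is invariant, and the form is negative definite on it. Every solution therefore converges exponentially to its $M^{-1}$-orthogonal projection onto $\mathcal K\times\{0\}$.

*Item 2.* Let $\mathcal K=\operatorname{span}(\mathbf 1)$. By Lemma 3, the only eigenvalue of $\Phi$ outside the open unit disc is $1$, and its eigenspace is spanned by $(\theta,v,y)=(\mathbf 1,0,0)$. Both $K$ and $E(t)$ annihilate $x=(\mathbf 1,0)$, so $\mathbf 1^{\mathsf T}M_p^{-1}\theta$ is conserved by (9). This functional is a left eigenvector of $\Phi$ that does not vanish on the right eigenvector. The eigenvalue $1$ is therefore algebraically simple, and stability follows.

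*Item 3.* By Theorem 1, the condition is $f_1=0$ and $\rho=3$. The vectors $(1,\cos2\psi,\sin2\psi)$, $\psi\in\Psi$, are distinct points of a circle with center $(1,0,0)$, in a plane that misses the origin. Any three of them are linearly independent. Two of them and the center are independent unless the two are antipodal, that is, unless their directions differ by $\pi/2$ modulo $\pi$.

*Item 4.* Take $\omega=1$ and first let $\delta=0$. In the coordinates $\tilde x=x-ME^{\mathsf T}y$, the system is

$$
\dot y=\varepsilon L^{-1}\big(E\tilde x+(EME^{\mathsf T}-R)y\big),\qquad \dot{\tilde x}=-ME^{\mathsf T}\dot y .
$$

Its coefficient matrix is $\varepsilon\mathcal A(t)$, where $\mathcal A$ is $2\pi$-periodic and independent of $\varepsilon$. The monodromy matrix is thus $\mathrm{Id}+2\pi\varepsilon\mathcal A_0+O(\varepsilon^2)$, where $\mathcal A_0$ is the mean of $\mathcal A$.

The mean of $E$ is zero and the mean of $EME^{\mathsf T}$ is $R_{\rm dr}$. Hence $\mathcal A_0$ is block triangular with a diagonal block $L^{-1}(R_{\rm dr}-R)$. This block is similar to $L^{-1/2}(R_{\rm dr}-R)L^{-1/2}$ and has an eigenvalue $\lambda>0$. The monodromy matrix therefore has an eigenvalue $1+2\pi\varepsilon(\lambda+o(1))$, which lies outside the unit circle for small $\varepsilon$. For each such $\varepsilon$, this persists for small $\delta>0$ by continuity. ∎

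**Corollary 1 (Communication requirements).** Let Assumption 1 hold and let $d=\dim\mathcal K-1$. At least $d$ links must be added to obtain $\mathcal K=\operatorname{span}(\mathbf 1)$. Every connected graph on the $N$ converters contains $d$ links that suffice.

*Proof.* A link adds one linear equation $\theta_c=\theta_{c'}$ to (10), so it lowers the dimension by at most one. If $\mathcal K$ contains a nonconstant vector, some edge of the connected graph joins two different entries of that vector. Adding this link lowers the dimension by one. ∎

**Corollary 2 (Nonlinear dynamics and light load).** Let Assumptions 1 and 2 and (12) hold, and let $\mathcal K=\operatorname{span}(\mathbf 1)$. Then the nominal solution of the nonlinear model (2), (5)–(7) is locally exponentially orbitally stable. A nearby periodic orbit with the same property exists for sufficiently small setpoints $P^\star,Q^\star$. This remains true after adding series RL loads with matrices $\mathbf R_l/\varepsilon$ and $\mathbf L_l/\varepsilon$, where $\mathbf R_l,\mathbf L_l\succ0$ are fixed and $\varepsilon>0$ is sufficiently small.

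*Proof.* In the variables $\omega t+\theta_1\pmod{2\pi}$, $\theta_c-\theta_1$, $v$, and $y$, the model is smooth and autonomous. The nominal solution is a periodic orbit whose variational equation is equivalent to (9). By Theorem 2, the derivative of its Poincaré map has spectral radius below one. This gives local exponential stability. By the implicit function theorem and continuity of eigenvalues, the stable fixed point persists under small smooth changes of parameters.

To include loads, extend the basis $W$ by loops through the loads and multiply the new loop equations by $\varepsilon$. At $\varepsilon=0$, they read $\tilde L\dot{\tilde y}+\tilde R\tilde y=0$. Here $\tilde L,\tilde R\succ0$, since every nonzero combination of new loops carries load current. The matrix multiplying $(\dot y,\dot{\tilde y})$ is then block triangular and invertible. Thus the vector field is smooth in $\varepsilon$ near zero, and the additional multipliers at $\varepsilon=0$ lie inside the unit circle. The same argument applies. ∎

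### D. Interpretation of the stability conditions

*1) Relation to the conditions of Nudehi and Groß.* The path required by [1, Def. 1] can leave a zone only through the Yg terminal of a YgΔ transformer. Under the assumptions of [1], every floating zone therefore contains a bus with converters on all three phases, and $f_1=0$. Items 1 and 2 of [1, Thm. 2] follow from case (a). Item 3 of that theorem must be replaced by cases (b) and (c). These networks also have $\rho\ge1$, so at most two links are needed, whatever their size.

*2) Droop control as a negative resistance.* A dc current produces power oscillations at the fundamental frequency. The controller converts these into a dc voltage that reinforces the current, and $R_{\rm dr}$ measures this effect as $K\to0$. For single-phase converters with $R\succ0$ and $\mathcal K=\operatorname{span}(\mathbf 1)$, items 2 and 4 give an exact statement. The model (9) is stable for all $L\succ0$ with $\omega L\succeq R_{\rm dr}$ and all positive rescalings of $K$ if and only if

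$$
\omega R\succeq A^{\mathsf T}\operatorname{diag}(m_{p,c}+m_{q,c}/\tau_c)A .
$$

We do not claim that this bound is necessary for one fixed pair $(L,K)$, or that the reactance bound is necessary.

*3) A local design rule.* Suppose that each port of converter $c$ has an uncoupled series resistance $R_c$ and inductance $L_c$. Let $w_c=1$ for a single-phase converter and $w_c=3/2$ for a three-phase converter. Since $\operatorname{Re}(\beta\beta^*)=\frac32\Pi^{\mathsf T}\Pi$, the last two inequalities in (12) hold if

$$
\min\{R_c/\gamma,\ \omega L_c\}\ \ge\ \frac{w_c}{\omega}\Big(m_{p,c}+\frac{m_{q,c}}{\tau_c}\Big)\qquad\text{for all }c .
$$

This rule uses no line data. For a single-phase converter at 60 Hz with $m_{p,c}=0.02\,\omega$, $m_{q,c}=0.05$, and $\tau_c=50$ ms, the right-hand side is about $0.023$ p.u.

## VI. Case studies

The following analytical examples use the quasi-steady-state model, phase-to-ground single-phase converters without series impedance, and no links.

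### A. Case 1: A YgΔ transformer on the path is not sufficient

Connect buses 1 and 2 by a ΔΔ transformer. Connect buses 2 and 3 by a YgΔ transformer with its Yg terminal at bus 2. Place converters on all phases of buses 1 and 3. This network satisfies Assumption 1 of [1] and item 3 of [1, Thm. 2].

However, the only grounded zone is $\{2\}$, so $\Psi=\emptyset$, $\rho=1$, and $\dim\mathcal K=3$. The angle deviations $(1,-2,1)$ at bus 1 and $(2,-1,-1)$ at bus 3 form an explicit neutral mode. Indeed,

$$
U_3=\beta\odot(2,-1,-1),\qquad U_2=\Gamma U_3=(e^{-j\pi/6},\,j,\,-e^{j\pi/6}),
$$

$$
U_1=e^{j\pi/6}\beta\odot(1,-2,1)=U_2+j\mathbf 1,
$$

and both branch voltages vanish. The failure does not depend on the normalization of the transformer matrices. Once $U_2$ is eliminated, the ΔΔ branch imposes at most four real equations on six angles.

An arbitrarily light load makes this network unstable. Add an inductor of susceptance $\varepsilon$ between each pair of phases at bus 1, and choose $Q^\star$ so that the nominal point remains an equilibrium. Since $\cos(2\pi/3)=-1/2$, this adds $-\frac\varepsilon2\Lambda_\triangle$ to $\partial P/\partial\theta$, where $\Lambda_\triangle$ is the Laplacian of the triangle at bus 1.

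By the proof of item 1, the unperturbed zero eigenvalue is semisimple and has an $M^{-1}$-orthogonal spectral projector. Its first-order shifts are the eigenvalues of the perturbation compressed to $\mathcal K\times\{0\}$ [17, Ch. II, §2.3]. This compression is self-adjoint in the $M^{-1}$ inner product, with quadratic form $\frac\varepsilon2\theta^{\mathsf T}\Lambda_\triangle\theta$. The form is positive on the mode above, so there is an unstable eigenvalue for all small $\varepsilon>0$.

### B. Case 2: The phase of one converter decides stability

Connect buses 1, 2, and 3 by YgΔ branches $(2,1)$ and $(3,2)$, so that $\varphi=(0^\circ,30^\circ,60^\circ)$. Place converters on all phases of bus 1, on phase $a$ of bus 2, and on one phase of bus 3. Then $f_1=0$ and $f_3=1$.

Choosing phase $a$, $b$, or $c$ at bus 3 gives $\Psi=\{30^\circ,60^\circ\}$, $\{30^\circ,120^\circ\}$, or $\{30^\circ,0^\circ\}$, respectively. By case (c), the system is stable for phases $a$ and $c$ and is not stable for phase $b$.

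### C. Case 3: Converters dispersed over feeders

Consider a transmission network of three-phase lines without converters. Its feeders consist of lines and lie on the Yg sides of YgΔ substation transformers. Suppose that each of the phases $a$, $b$, and $c$ carries a converter in at least one feeder.

All ports are anchored and $|\Psi|=3$. Assumption 1.3 follows from (4), and the system is stable by case (b), for any line losses and positive gains. No bus or feeder needs converters on all three phases. Such networks are outside the assumptions of [1]. Under (12), the unaveraged model is stable as well.

## VII. Summary and outlook

For first-order droop control on well-posed series RL networks at zero power flow, we obtained a necessary and sufficient topological condition for synchronization and phase-balancing. In the quasi-steady-state model, it is valid for arbitrary losses and heterogeneous gains. Under (12), it also decides stability of the unaveraged model, with a resistance bound that is sharp for single-phase converters in the uniform sense of Section V-D. The same analysis gives the least number of communication links and extends to sufficiently light load.

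We have not treated heavily loaded operating points, filtered active power, shunt capacitances, or inner control loops. It also remains open whether the factor $17/16$ and the reactance bound in (12) can be removed.

## References

[1] S. S. Nudehi and D. Groß, "Grid-forming control of three-phase and single-phase converters across unbalanced transmission and distribution systems," arXiv:2211.06464, 2022. Statement numbers refer to this version.

[2] M. Lu, S. Dhople, and B. Johnson, "Spontaneous phase balancing in delta-connected single-phase droop-controlled inverters," *IEEE Trans. Power Electron.*, 2022.

[3] S. Raju, IEEE DataPort record on phase-angle balancing with three single-phase droop-controlled sources in delta and wye connections, ieee-dataport.org/user/1321065.

[4] P. Bhagwat and D. Groß, "Three-phase grid-forming droop control for unbalanced systems and fault ride through," arXiv:2307.15699, 2023.

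[5] S. P. Nandanoori, S. Kundu, W. Du, F. K. Tuffner, and K. P. Schneider, "Distributed small-signal stability conditions for inverter-based unbalanced microgrids," arXiv:2003.07979, 2020.

[6] I. Bačić et al., "A graph-theoretic view on the small-signal stability of inverter-based power grids," arXiv:2607.08260, 2026.

[7] A. Gorbunov et al., "Identification of stability regions in inverter-based microgrids," arXiv:2111.01028, 2021.

[8] J. Niehues, R. Delabays, A. Büttner, and F. Hellmann, "Small-signal stability of power systems with voltage droop," arXiv:2411.10832, 2024.

[9] D. Saba and D. Groß, "Certifying frequency stability for systems with line dynamics and heterogeneous bus dynamics," arXiv:2601.19000, 2026.

[10] V. Salis, A. Costabeber, S. M. Cox, and P. Zanchetta, "Stability assessment of power-converter-based AC systems by LTP theory: Eigenvalue analysis and harmonic impedance estimation," *IEEE J. Emerg. Sel. Topics Power Electron.*, 2017.

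[11] J. K. M. Becker, A. M. Kettner, and M. Paolone, "Harmonic stability analysis of microgrids with converter-interfaced distributed energy resources," Parts I and II, arXiv:2408.06006 and arXiv:2408.06008, 2024.

[12] N. M. Wereley and S. R. Hall, "Frequency response of linear time periodic systems," in *Proc. IEEE Conf. Decision and Control*, 1990.

[13] H. S. Wall, *Analytic Theory of Continued Fractions*. Van Nostrand, 1948.

[14] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[15] L. Harnefors et al., "Robust analytic design of power-synchronization control," *IEEE Trans. Ind. Electron.*, vol. 66, no. 8, 2019.

[16] T.-H. Chen et al., "Three-phase cogenerator and transformer models for distribution system analysis," *IEEE Trans. Power Del.*, vol. 6, no. 4, 1991.

[17] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
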